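# A Correction and a Short Proof of the Learning Bound of ERM Principle for Sequences of Time-Dependent Samples

Claude

*Autonomous unpublished manuscript*

The main theorem of Yao, Zhang, and Wu bounds the uniform deviation of the empirical risk over independent sequences of time-dependent samples, in terms of martingale differences and a covering number $K$. We show by an explicit example that the theorem is false as stated, so it cannot be proved at full strength. We then prove its conclusion, with the original constants, when the required number of sequences is multiplied by $4\ln(8K)$. The example shows that a factor of this order is necessary. The proof counts the splits of the sample in two ways. It needs no ghost sample, uses only Azuma's inequality, and also removes the factor $K$ from the probability bound.

## 1. Introduction

Let $\{\mathbf z_t\}_{t\ge0}$ be a stochastic process of input-output pairs with a countable state space. Suppose that $M$ independent paths are recorded at the same $N$ time points, giving $M$ sequences of time-dependent samples (TDS). To analyze the empirical risk minimization (ERM) principle for such data, one must bound the deviation of the empirical risk from its mean uniformly over a function class.

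For independent samples, Vapnik and Chervonenkis [2] obtain uniform bounds by comparison with a ghost sample. Pollard [3] combines this comparison with random signs and covering numbers. Matoušek et al. [4] approximate finite set systems by repeated balanced halving, and Csikós and Mustafa [5] present an induction over subsamples that avoids the ghost sample for such systems. For dependent samples, Rakhlin et al. [6] show that uniform martingale laws are governed by sequential versions of the classical complexity measures. Yao et al. [1, Theorem 5] claim a bound for sequences of TDS that combines the classical covering number with the exponent of Azuma's martingale inequality.

In this paper, we first give a counterexample to that claim. We then give a short proof of the claimed inequality under either of two conditions: a larger number of sequences, or a lower limit on the martingale parameter in the exponent. Neither condition can be dropped, and neither suffices if its constant is made small enough.

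The argument in [1] introduces a ghost sample, applies a symmetrization theorem, inserts random signs, passes to a cover, and then removes the signs and the ghost sample. Its last step is invalid. The classical argument of [3] is valid, but its exponent comes from the random signs and involves only the range of the functions. Our proof uses one split of the given sample, with no symmetrization theorem and no induction. Azuma's inequality is applied to the data for a single function, which is why the martingale exponent is preserved.

Several ingredients are borrowed. Choosing a deviating function on one sample and testing it on another is the idea behind [2]. Balancing a split with random signs is standard [3, 4], and the largest difference between two halves is the maximum discrepancy of Bartlett et al. [7]. Our counterexample is built from prefix indicators, which Rakhlin and Sridharan [8, Section 4] use to separate two notions of covering number.

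Section 2 fixes the notation and presents the claim and the counterexample. Section 3 gives the corrected bounds, and Section 4 concludes. The two main proofs are in the appendices and are independent of each other.

## 2. Problem Setup

### 2.1. ERM Principle and Generalization Bounds

Fix time points $T_1\le t_1<\dots<t_N\le T_2$, put $T:=T_2-T_1$, and let $P_t$ be the law of $\mathbf z_t$. Let $\mathbf S^{[m]}=(\mathbf z^{[m]}_{t_n})_{n=1}^N$, $1\le m\le M$, be independent copies of $\mathbf S=(\mathbf z_{t_n})_{n=1}^N$. Let $\mathcal F$ be a nonempty class of loss functions $f(\mathbf z,t)$ with values in $[a,b]$, where $a<b$. The expected and empirical risks are

$$
Ef:=\frac1T\int_{T_1}^{T_2}\!\!\int f(\mathbf z,t)\,dP_t\,dt,\qquad
\widehat Ef:=\frac1{MN}\sum_{m=1}^M\sum_{n=1}^N f(\mathbf z^{[m]}_{t_n},t_n).
$$

For $f\in\mathcal F$, write

$$
F(\mathbf S):=\sum_{n=1}^N f(\mathbf z_{t_n},t_n),\qquad
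v_m(f):=\frac{F(\mathbf S^{[m]})}{N},\qquad
\mu(f):=\frac{\mathbb EF(\mathbf S)}{N}.
$$

The random part of the generalization error is the quantity called $\Phi_4$ in [1]:

$$
\Phi_4:=\sup_{f\in\mathcal F}\bigl|\widehat Ef-\mu(f)\bigr|. \tag{1}
$$

Since the state space is countable, every function of the sample is measurable.

### 2.2. Martingale Differences and Covering Numbers

Let $\Omega_n$ be the $\sigma$-algebra generated by $\mathbf z_{t_1},\dots,\mathbf z_{t_n}$, with $\Omega_0$ trivial, and set

$$
U_n(F):=\mathbb E\{F\mid\Omega_n\}-\mathbb E\{F\mid\Omega_{n-1}\}.
$$

In [1], the intermediate $\sigma$-algebras are shifted by one index. Proposition 1 and Theorem 3 below hold under either convention.

The bound in [1] contains $\sum_n|U_n(F)|^2$ without specifying $f$ or the outcome. We take the worst case over both, which is the choice most favorable to the claim. Thus $V$ denotes any positive number with

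$$
\sum_{n=1}^N\|U_n(F)\|_\infty^2\le V\qquad\text{for all } f\in\mathcal F. \tag{2}
$$

Given $\xi>0$, let $K:=\mathcal N_1(\mathcal F,\xi/8,2MN)$. This is the least integer with the following property. For every list of $2MN$ points $p_i=(\mathbf z_i,s_i)$, there are at most $K$ functions $h$ such that each $f\in\mathcal F$ satisfies

$$
\frac1{2MN}\sum_{i=1}^{2MN}|f(p_i)-h(p_i)|\le\frac\xi8
$$

for one of them. We assume that $K$ is finite, since otherwise there is nothing to prove.

### 2.3. The Claimed Bound and a Counterexample

Theorem 5 of [1], written out in [1, (B.10)], asserts that $M\ge8(b-a)^2/\xi^2$ implies

$$
\Pr\{\Phi_4>\xi\}\le 8K\exp\Bigl(-\frac{MN^2\xi^2}{128V}\Bigr). \tag{3}
$$

**Proposition 1.** *Let $M\ge32$, $N\ge3$, and $\xi=1/2$. There are a finite-state process and a finite class $\mathcal F$ of $\{0,1\}$-valued functions, none depending on $t$, such that:*

1. *$|U_n(F)|\le2$ for all $n$ and all $f\in\mathcal F$, so that $V=4N$ satisfies (2);*
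2. *$\Phi_4\ge1-1/N$ for every sample, so that $\Pr\{\Phi_4>\xi\}=1$;*
3. *$K\le(2MN+1)^M$ and $\ln(8K)\le5M$, even if the covers must consist of members of $\mathcal F$.*

This example satisfies the hypothesis of [1, Theorem 5] with $[a,b]=[0,1]$. For $M=32$ and $N=2^{16}$, the left side of (3) equals $1$, while the right side is at most

$$
8\bigl((2MN+1)e^{-N/2048}\bigr)^M<8e^{-512}.
$$

Hence the claim is false. Its proof breaks down at the last inequality of [1, (B.9)], where a deviation inequality for a fixed function is applied to the members of a cover that depends on the sample.

## 3. Upper Bounds of Relevant Quantities

### 3.1. Deviation Inequality

The upper bounds rely on one outside result.

**Lemma 2** (Azuma [9], Hoeffding [10]). *Let $Y_1,\dots,Y_k$ be martingale differences with $\sum_i\|Y_i\|_\infty^2\le w$. Then, for every $s>0$,*

$$
\Pr\Bigl\{\Bigl|\sum_{i=1}^kY_i\Bigr|>s\Bigr\}\le2\exp\Bigl(-\frac{s^2}{2w}\Bigr).
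$$

For $A\subset\{1,\dots,M\}$, define

$$
X_A(f):=\frac1M\sum_{m\in A}\bigl(v_m(f)-\mu(f)\bigr),\qquad
\|X_A\|:=\sup_{f\in\mathcal F}|X_A(f)|.
$$

Then $\Phi_4=\|X_A+X_{A^c}\|$ for every $A$.

Fix $A$ and $f$, and reveal the sequences indexed by $A$ one after another. Since they are independent, their differences $U_n(F)$ form a single martingale difference sequence with sum $MN\,X_A(f)$. Lemma 2 with $w=MV$ and $s=MN\xi/8$ gives

$$
\Pr\Bigl\{|X_A(f)|>\frac\xi8\Bigr\}\le2\exp\Bigl(-\frac{MN^2\xi^2}{128V}\Bigr). \tag{4}
$$

### 3.2. Upper Bound of Quantity $\Phi_4$

Our main result transfers (4) from one function to the whole class.

**Theorem 3.** *Let $\xi>0$, and let $V$ and $K$ be as in Section 2.2.*

*(i) If $M\ge32(b-a)^2\ln(8K)/\xi^2$, then*

$$
\Pr\{\Phi_4>\xi\}\le8\exp\Bigl(-\frac{MN^2\xi^2}{128V}\Bigr). \tag{5}
$$

*In particular, (3) holds.*

*(ii) If $V\ge N^2(b-a)^2/4$, then (3) holds for every $M\ge1$.*

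Part (i) keeps the exponent of [1] and requires more sequences. Part (ii) shows that (3) is always true after replacing $V$ by $\max\{V,N^2(b-a)^2/4\}$. In particular, no correction is needed when $V$ is computed from the range alone, through $|U_n(F)|\le(N-n+1)(b-a)$.

**Remark 4.** Both thresholds are sharp up to constant factors in the example of Proposition 1. Take $N\ge12000$ and $V=N^2/3000$, which satisfies (2) because $V\ge4N$. The right side of (3) is then at most $\exp(5M-3000M/512)<1$, so (3) fails. Yet

$$
M\ge\frac{\ln(8K)}{20\,\xi^2}.
$$

Thus the constant $32$ in (i) cannot be replaced by $1/20$, and the constant $1/4$ in (ii) cannot be replaced by $1/3000$. This holds for arbitrarily large $M$, even with the hypothesis of [1] imposed as well.

### 3.3. Upper Bound of the Generalization Error

It remains to compare $\mu(f)$ with $Ef$. Assume the two-sided forms of conditions (C1) and (C2) of [1]: for all $f\in\mathcal F$, all $\mathbf z$, and all $t\in[T_1,T_2]$,

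$$
\Bigl|\int f(\cdot,t)\,dP_t\Bigr|\le C_1,\qquad
\Bigl|\frac{\partial f}{\partial t}(\mathbf z,t)\Bigr|\le C_2.
$$

Put $D_{\mathcal F_t}(P,Q):=\sup_{f\in\mathcal F}|\int f(\cdot,t)\,d(P-Q)|$. Choose any partition $T_1=\tau_0<\dots<\tau_N=T_2$, and let $I_n:=[\tau_{n-1},\tau_n]$ have length $\Delta\tau_n$.

For a given $f$, let $r(t):=\int f(\cdot,t)\,dP_t$, and let $\bar r_n$ be its average over $I_n$. Then

$$
Ef-\mu(f)=\sum_{n=1}^N\Bigl(\frac{\Delta\tau_n}T-\frac1N\Bigr)\bar r_n+\frac1N\sum_{n=1}^N\bigl(\bar r_n-r(t_n)\bigr).
$$

Here $|\bar r_n|\le C_1$. Changing first the measure and then the time argument gives

$$
|r(t)-r(t_n)|\le D_{\mathcal F_t}(P_t,P_{t_n})+C_2|t-t_n|.
$$

Let $\epsilon$ be the right side of (3). Under either condition of Theorem 3, we conclude that, with probability at least $1-\epsilon$,

$$
\begin{aligned}
\sup_{f\in\mathcal F}|Ef-\widehat Ef|\le{}&C_1\sum_{n=1}^N\Bigl|\frac{\Delta\tau_n}T-\frac1N\Bigr|
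+\frac1N\sum_{n=1}^N\sup_{t\in I_n}\Bigl(D_{\mathcal F_t}(P_t,P_{t_n})+C_2|t-t_n|\Bigr)\\
&+\sqrt{\frac{128V\,(\ln(8K)-\ln\epsilon)}{MN^2}},
\end{aligned} \tag{6}
$$

because the last term equals $\xi$.

Inequality (6) is our replacement for [1, (33)]. It takes a supremum over each $I_n$, whereas [1] evaluates these terms at special points supplied by [1, Proposition 1]. We avoid that proposition because the first inequality in its proof, [1, (A.1)], can fail. For $M=N=1$, $[T_1,T_2]=[0,1]$, $t_1=1$, and $f(\mathbf z,t)=1-t$, it would require $1/2\le\tau(1-\tau)$ for some $\tau\in[0,1]$.

## 4. Conclusion

The learning bound of [1] fails under its stated hypothesis. With the number of sequences required in Theorem 3(i), it holds in the stronger form (5) and follows from a short double count. Long sequences can then raise the confidence through the factor $N^2/V$, but in general they cannot make up for having too few sequences.

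We have not determined the best dependence on $\xi$ in Theorem 3(i). We also leave open whether the original condition on $M$ suffices under the stronger assumption that (2) holds for every $[a,b]$-valued function, including those outside $\mathcal F$.

## Appendices

### A. Proof of Proposition 1

Let $w_1,\dots,w_N$ be independent uniform letters from an alphabet of size $M+1$, and let $\mathbf z_{t_n}$ be the word $w_1\cdots w_n$. Extend the process to other times as a step function. For each list $W$ of $M$ words of length $N$, let

$$
f_W(\mathbf z,t):=\mathbf 1\{\mathbf z\text{ is a prefix of some word in }W\},
$$

where a word counts as a prefix of itself. Let $\mathcal F$ consist of all the functions $f_W$. To place this in the input-output setting of [1], code the words by distinct real inputs, set the outputs to $0$, and use the loss $\ell(u,y)=u$.

*Martingale differences.* Fix $f=f_W$ and put

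$$
R_n:=\mathbb E\Bigl\{\sum_{k>n}f(\mathbf z_{t_k},t_k)\Bigm|\Omega_n\Bigr\},\qquad 0\le n\le N.
$$

Given the first $n$ letters, $\mathbf z_{t_{n+j}}$ is a prefix of a specified word with probability at most $(M+1)^{-j}$. Therefore

$$
0\le R_n\le M\sum_{j\ge1}(M+1)^{-j}=1,
$$

and

$$
U_n(F)=f(\mathbf z_{t_n},t_n)+R_n-R_{n-1}\in[-1,2].
$$

With the shifted filtration of [1], the differences are $0,U_1,\dots,U_{N-2}$ and $f(\mathbf z_{t_{N-1}},t_{N-1})+f(\mathbf z_{t_N},t_N)-R_{N-2}$. These also lie in $[-1,2]$.

*Deviation.* Every $f\in\mathcal F$ has $\mu(f)=R_0/N\le1/N$. If $W$ lists the $M$ observed words of length $N$, then $\widehat Ef_W=1$. Hence $\Phi_4\ge1-1/N$.

*Covering number.* Fix a list of $2MN$ points. The set of those that are prefixes of a given word is either empty or determined by its longest member, so there are at most $2MN+1$ such sets. Each $f_W$ restricts to the indicator of a union of $M$ of them. Thus $\mathcal F$ has at most $(2MN+1)^M$ restrictions to the list, which bounds its covering number at every radius. This already refutes the claim in Section 2.3.

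The second bound on $K$ is needed only for Remark 4. Haussler [11] proves that a $\{0,1\}$-valued class of VC dimension at most $d$ has, for every probability measure $Q$ and every $0<\rho\le1$, an $L_1(Q)$ cover of radius $\rho$ by at most $e(d+1)(2e/\rho)^d$ of its members.

A set shattered by $\mathcal F$ cannot contain both a word and a proper prefix of it, since the value $1$ on the word forces the value $1$ on the prefix. Such a set therefore contains at most one prefix of each word in any list $W$. Some $f_W$ equals $1$ on the whole set, so the set has at most $M$ elements. Taking $d=M$ and $\rho=1/16$ gives

$$
\ln(8K)\le\ln\bigl(8e(M+1)\bigr)+M\ln(32e)\le5M\qquad(M\ge32).\qquad\square
$$

### B. Proof of Theorem 3

Assume the condition in (i). Call a set $A\subset\{1,\dots,M\}$ *balanced* if

$$
\|X_A-X_{A^c}\|\le\frac{3\xi}8,
$$

and call it a *witness* if it is balanced and $\|X_A\|>\xi/2$. Choose $A$ uniformly among all subsets, independently of the sample. We estimate the probability that $A$ is a witness in two ways.

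*Step 1: for a fixed sample with $\Phi_4>\xi$, at least a quarter of the sets are witnesses.* List each of the $MN$ sample points twice and take a cover of size at most $K$. Truncate its members to $[a,b]$ and average each of them along each sequence. This gives a set $\Lambda$ of at most $K$ vectors in $[a,b]^M$ such that every $f\in\mathcal F$ has some $u\in\Lambda$ with

$$
\frac1M\sum_{m=1}^M|v_m(f)-u_m|\le\frac\xi8 .
$$

Let $\sigma_m=1$ for $m\in A$ and $\sigma_m=-1$ otherwise. These are independent uniform signs. Since $\mu(f)$ is a convex combination of $a$ and $b$,

$$
\|X_A-X_{A^c}\|
=\sup_{f\in\mathcal F}\Bigl|\frac1M\sum_{m=1}^M\sigma_m\bigl(v_m(f)-\mu(f)\bigr)\Bigr|
\le\frac\xi8+\max_{\substack{u\in\Lambda\\ c\in\{a,b\}}}\Bigl|\frac1M\sum_{m=1}^M\sigma_m(u_m-c)\Bigr|.
$$

By Lemma 2 and a union bound, the maximum exceeds $\xi/4$ with probability at most

$$
4K\exp\Bigl(-\frac{M\xi^2}{32(b-a)^2}\Bigr)\le\frac12 .
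$$

So at least half of the sets are balanced. The balanced sets come in complementary pairs, and each pair contains a witness because $\|X_A\|+\|X_{A^c}\|\ge\Phi_4>\xi$.

*Step 2: a fixed set is rarely a witness.* Fix $A$ and condition on the sequences indexed by $A$. If $\|X_A\|\le\xi/2$, then $A$ is not a witness. Otherwise, use these sequences to choose one $f$ with $|X_A(f)|>\xi/2$. For $A$ to be balanced, we must have

$$
|X_{A^c}(f)|>\frac\xi2-\frac{3\xi}8=\frac\xi8 .
$$

The sequences indexed by $A^c$ are independent of those used to choose $f$, so (4), applied to $A^c$, bounds the conditional probability of this event.

Together, the two steps give

$$
\frac14\Pr\{\Phi_4>\xi\}\le\Pr\{A\text{ is a witness}\}\le2\exp\Bigl(-\frac{MN^2\xi^2}{128V}\Bigr),
$$

which is (5).

For (ii), we may assume that the condition in (i) fails. Then

$$
\frac{MN^2\xi^2}{128V}\le\frac{M\xi^2}{32(b-a)^2}<\ln(8K),
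$$

so the right side of (3) exceeds $1$. $\square$
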